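# Asymptotically Optimal Editing of Nearest Neighbor Decision Rules with Proximity Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many training points an edited nearest neighbor (*NN*) rule must keep, for large samples from distributions with a density in $\mathbf R^d$. Let $R$ be the limiting error of the unedited rule. Suppose that, for every such distribution, editing is to keep a fraction at most $AR$ of the data and change the decision with probability at most $\varepsilon R$. For $d^{-d}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, the least possible $A$ is
$$\left(2+2\sqrt{1-\varepsilon^{2/d}}\right)^{d/2+o(d)}.$$
For fixed $\varepsilon$ this is $2^{d/2+o(d)}$, about the square root of the mean degree of the Gabriel graph. A simple order-independent algorithm attains it while classifying all the training data correctly. Every editing rule that classifies the training data correctly and has a smaller exponent multiplies the error, on some distribution, by a factor exponential in $d$.

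For the $\beta$-skeletons, which run from the Gabriel graph ($\beta=1$) to the relative neighborhood graph ($\beta=2$), the threshold in high dimension is $\beta=3/2$. Below it, editing preserves the error up to a factor $1+o(1)$ and an additive term $d^{-d/4}$, provided the labels are noisy almost everywhere. Above it, the error can grow exponentially. In every fixed dimension $d\ge2$, however, the error of Gabriel editing is not bounded by any multiple of the Bayes error.

## 1. Introduction

Let $(X,\theta)$ be a random feature vector in $\mathbf R^d$, $d\ge2$, together with its label $\theta\in\{1,\dots,M\}$. Throughout, the law $\mu$ of $X$ has a density $f$. No smoothness is assumed. Put
$$p_c(x)=P(\theta=c\mid X=x),\qquad r(x)=1-\sum_c p_c(x)^2,\qquad R=E\,r(X).$$
The data are $n$ independent copies $(X_i,\theta_i)$ of $(X,\theta)$. The *NN*-rule $g_n$ gives a query the label of the closest data point. Its error tends to $R$, and $P_e\le R\le2P_e$, where $P_e$ is the Bayes error [CH67], [St77].

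An *editing rule* selects a nonempty subset $S_n$ of the data and uses the *NN*-rule $\hat g_n$ of that subset. It is *reference-set consistent* if $\hat g_n$ classifies all the data correctly [Ha68]. We measure its storage, disagreement and error by
$$\sigma=\limsup_n \frac{E|S_n|}{n},\quad \Delta=\limsup_n P(\hat g_n(X)\ne g_n(X)),\quad L=\limsup_n P(\hat g_n(X)\ne\theta).$$
Clearly $|L-R|\le\Delta$.

Bhattacharya, Poulsen and Toussaint [BPT] proposed building a proximity graph on the data and keeping the points that have a neighbor in another class. With the Delaunay graph no decision changes. In their experiments the Gabriel graph did practically as well with fewer points, whereas the relative neighborhood graph (RNG) did markedly worse. They asked whether some graph sparser than the Gabriel graph retains the performance, and suggested the $\beta$-skeletons of [KR85] as candidates. Behind this lies a more basic question: how few points can *any* editing rule keep without harm?

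Exact editing is now well understood. In general position the Voronoi edited set is the unique smallest subset that changes no decision [BPT], [RW23], and it can be computed in output-sensitive time [Ep22]. For inexact editing there are size and generalization bounds in terms of the margin between the classes [GKN14], and subsets that reproduce approximate nearest neighbor decisions [FM20]. These do not relate the storage to $R$ when the classes overlap. Editing with $\beta$-skeletons has been studied experimentally [ZK02]. We know of no earlier asymptotic error bound for Gabriel or RNG editing.

In this paper we prove three things.

**(I) Preserving the decisions.** Let $A(d,\varepsilon)$ be the infimum of the numbers $A$ for which one editing rule achieves $\sigma\le AR$ and $\Delta\le\varepsilon R$ for every distribution with a density. Put
$$F(\varepsilon)=\left(2+2\sqrt{1-\varepsilon^{2/d}}\right)^{d/2}.$$
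Then $A(d,\varepsilon)=F(\varepsilon)\exp(O(\sqrt{d\ln d}))$, uniformly for $d^{-d}\le\varepsilon\le\varepsilon_0$ (Corollary 1). The function $F$ rises from $2^{d/2}$ to $2^d$ as $\varepsilon$ decreases. For comparison, on Poisson data the Gabriel graph has mean degree $2^d$ [De88], and the typical Delaunay degree is $2^{d+o(d)}$ [IKM25]. Our lower bound comes from a bound on the number of bits needed by any representation of the classifier (Theorem 2).

**(II) Preserving the error.** For reference-set consistent rules, asking only for a comparable error does not lower the exponent. If such a rule always has $\sigma\le\rho^dR$ with $\rho<\sqrt2$, then on some distribution $L/R$ is exponentially large in $d$ (Corollary 2).

**(III) The classical graphs.** In high dimension the $\beta$-skeletons have a threshold at $\beta=3/2$, in the sense given in the abstract (Theorem 4). In fixed dimension none of them has error bounded by a multiple of $P_e$ (Theorem 5).

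In all statements $n\to\infty$ with $d$ fixed, and the dependence on $d$ is examined afterwards. The lower bounds concern rules that follow either the *NN* decisions or the training labels. Rules that give up both can reach the Bayes error with $o(n)$ relabeled prototypes [KW22].

The geometry behind the number $\sqrt2$ is known from another problem. Prokhorenkova and Shekhovtsov [PS20] showed that, for dense uniform data on a sphere, greedy search finds the nearest neighbor on a graph of degree about $\rho^d$ whenever $\rho>\sqrt2$. The curve $s(\rho)$ of Section 4.2 occurs in their analysis of beam search. See Lu [Lu26] for sharp limits on such searches. Those results concern paths in a graph that stores all the data.

## 2. The Proximity Graph Approach

Volume is normalized so that the open ball $B(x,t)$ has volume $t^d$, and densities refer to this volume. A ball fits inside its circumscribed cylinder, so a cylinder of radius $a$ and height $b$ has volume at least $a^{d-1}b/2$. The corresponding cone has volume at least $a^{d-1}b/(2d)$. We write $y=y_1e_1+y_\perp$ with $y_\perp\perp e_1$. Ties are broken lexicographically.

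Expected sums over Poisson points are computed by Mecke's formula [LP17]. We also use a Chernoff bound. Let $W$ be a sum of independent terms in $[0,m]$, or the sum of a function with values in $[0,m]$ over a Poisson process. If $EW\le w$, then $Ee^{W/m}\le e^{2w/m}$, so
$$P(W\ge2w+km)\le e^{-k}.\tag{1}$$

### 2.1 When Editing Changes a Decision

Let $G$ be a directed graph on the data, built without using the labels. *Editing with $G$* keeps both ends of every arc whose ends have different labels. If there is no such arc, it keeps the lexicographically first point. An undirected edge counts as two arcs.

Given a query $x$, let $c$ be the label of its nearest data point. Its *nearest enemy* is the closest data point $q$ with a label other than $c$. Call $x$ *exposed* if $q$ exists and has no successor in $B(x,|x-q|)$.

**Lemma 1:** If $x$ is not exposed, editing with $G$ does not change the decision at $x$.

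**Proof:** If $q$ does not exist, all labels are equal. Otherwise $q$ has a successor in $B(x,|x-q|)$. That successor has label $c$, so it is kept. It is closer to $x$ than every point with another label. Q.E.D.

### 2.2 The Poisson Limit

**Lemma 2:** For $\mu$-almost every $x$ the following holds. Move $x$ to the origin and magnify by $(nf(x))^{1/d}$. Then, on each fixed ball $B(0,T)$:

(a) The labeled data converge in total variation to a Poisson process of intensity 1, with independent labels of law $p(x)$.

(b) The measure $n\mu$ converges in total variation to volume.

(c) If $r(x)>0$, then with probability tending to 1 every data point $y$ in the ball has $r(y)>0$.

**Proof:** Take $x$ with $f(x)>0$ that is a Lebesgue point of each $fp_c$ and of $f\mathbf 1_{\{r=0\}}$. The corresponding rescaled intensities converge in $L^1(B(0,T))$ to constants. Replacing the binomial number of points in the ball by a Poisson number costs $O(1/n)$ in total variation. Q.E.D.

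Call $G$ *local* if, apart from ties, it is invariant under similarities and the presence of an arc from $q$ to $y$ depends only on the data in $B(q,|y-q|)$.

Let $B_v=B(v^{1/d}e_1,v^{1/d})$. These balls are nested, have volume $v$, and have the origin on their boundary. Take a Poisson process of intensity $a$ in $B_v$ and intensity 1 elsewhere, and add a point at the origin. Let $\varphi(a,v)$ be the probability that $B_v$ contains some points but no successor of the origin.

**Lemma 3:** Let $G$ be local. For almost every $x$ with $r(x)>0$, the probability that $x$ is exposed converges to a limit $\pi(x)$. Writing $p_c=p_c(x)$, we have
$$\pi(x)=\sum_c\int_0^\infty(1-p_c)e^{-(1-p_c)v}\varphi(p_c,v)\,dv,\tag{2}$$
$$\pi(x)\le r(x)\int_0^\infty\varphi(1,v)\,dv.\tag{3}$$

**Proof:** In the limiting process the nearest enemy $q$ exists almost surely, and exposure is decided inside $B(x,3|x-q|)$. Lemma 2 therefore gives convergence to the Poisson probability.

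Exposure means that, for a unique point $q$ and class $c$, the following hold: $q$ is not of class $c$, and the ball $B(x,|x-q|)$ is nonempty, contains only class $c$, and contains no successor of $q$. Mecke's formula with $v=|x-q|^d$ gives (2). For (3), relax the conditions on the labels and require only that $q$ and the nearest point to $x$ have different labels. This has probability $r(x)$, independently of the positions. Q.E.D.

### 2.3 Two Intersecting Balls

For $0<\rho<2$ put
$$h(\rho)=\rho\sqrt{1-\rho^2/4},\qquad \psi(\rho)=\operatorname{vol}(B_1\setminus B(0,\rho)).$$
Note that $h(\rho)<1$ unless $\rho=\sqrt2$. If $\rho\ge\sqrt2$ and $h(\rho)^d=\varepsilon$, then $\rho^d=F(\varepsilon)$.

**Lemma 4:** (a) If $\rho\le\sqrt2$, then $\operatorname{vol}(B_1\cap B(0,\rho))\le h(\rho)^d$.

(b) If $\rho\ge\sqrt2$, then $(1-\rho^2/4)\,h(\rho)^d/(8d)\le\psi(\rho)\le h(\rho)^d$.

(c) $\psi(\sqrt2)\ge c_0$ for an absolute constant $c_0>0$.

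**Proof:** Put $a=\rho^2/2$. A point $y\in B_1$ satisfies $|y|^2<2y_1$, so
$$|y-ae_1|^2\le(1-a)|y|^2+a^2.$$
On each of the two sets in question the right side is at most $(1-a)\rho^2+a^2=h(\rho)^2$. This proves both upper bounds.

For the lower bound write $\rho=2\cos\alpha$, and define the acute angle $\alpha'$ by $\sin^2\alpha'=(1-1/d)\sin^2\alpha$. A spherical cap has larger area than its base. Hence the directions within $\alpha'$ of $e_1$ form a fraction at least $\sin^{d-1}\alpha'/(2d)\ge\sin^d\alpha/(4d)$ of all directions. Along each of them $B_1$ extends to distance at least $2\cos\alpha'$, and
$$(2\cos\alpha')^d-\rho^d=\rho^d\left[(1+\tan^2\alpha/d)^{d/2}-1\right]\ge\tfrac12\rho^d\sin^2\alpha.$$
Multiplying the two estimates gives (b).

For (c), let $y$ be uniform in $B(0,1)$. Then $\psi(\sqrt2)=P(2y_1\ge1-|y|^2)$, which is positive for every $d$. It tends to $1/2$, because $\sqrt d\,y_1$ is asymptotically standard normal and $E(1-|y|^2)=2/(d+2)$. Q.E.D.

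## 3. Guarded Neighbor Editing

### 3.1 The Guarded Editing Algorithm

We join each point to its $K$ nearest neighbors and to a few more points, called guards, which keep its cell from reaching far. The guards are the out-neighbors in the sparse neighborhood graph of Arya and Mount [AM93].

**Algorithm Guarded Editing**

**Begin**

*Step 1:* For each data point $q$, scan the other points $y$ by increasing distance from $q$. Make $y$ a *guard* of $q$ unless an earlier guard $z$ of $q$ satisfies $|y-z|<|y-q|$.

*Step 2:* Draw arcs from each point to its guards and to its $K$ nearest neighbors.

*Step 3:* Edit with the resulting graph.

**End**

Let $z$ and $y$ be guards of $q$, with $z$ earlier. Then $yz$ is a longest side of the triangle $qyz$, so the angle at $q$ is at least $60^\circ$. Hence $q$ has at most $\tau$ guards, where $\tau$ is the kissing number of $\mathbf R^d$. We have $\tau\le3^d$ for all $d$, and $\tau\le2^{(0.401+o(1))d}$ by [KL78]. In particular $\tau=O(2^{d/2})$.

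The graph is local, and the output does not depend on the order of the data. The running time is $O(n^2(\log n+d\tau))$.

**Lemma 5:** For almost every $x$, given $X_1=x$ and in the scale of Lemma 2, the probability that $X_1$ has a successor outside $B(0,T)$ tends to 0 as $n\to\infty$ and then $T\to\infty$.

**Proof:** Let $C_T$ be the set of $y$ such that $|y|\le|y-z|$ for every guard $z\in B(0,T)$ of the origin. It depends only on the points in $B(0,T)$. If that ball contains $K$ other points and also contains $C_T$, then it contains all successors. By Lemma 2 it suffices to show that in the Poisson process this holds for all large integers $T$, almost surely.

The set $C_T$ is convex with nonempty interior. If it is unbounded, it has infinite volume, so it almost surely contains a Poisson point outside $B(0,T)$. The nearest such point is a guard. There are at most $\tau$ guards, so $C_T$ is eventually constant and bounded. Q.E.D.

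### 3.2 Performance of the Algorithm

**Theorem 1:** There are absolute constants $C_1,C_2$ with the following property. Let $d\ge2$ and $0<\varepsilon\le1$, and put
$$v_0=C_1(d+\ln(1/\varepsilon)),\qquad K=\lceil8v_0F(\varepsilon/4)\rceil.$$
Guarded editing is reference-set consistent on every set of distinct points. For every distribution with a density it satisfies
$$\Delta\le\varepsilon R,\qquad \sigma\le C_2\,(d+\ln(1/\varepsilon))\,F(\varepsilon/4)\,R.$$
In particular $L\le2(1+\varepsilon)P_e$.

**Proof:** *Consistency.* Let $x$ be a data point with nearest enemy $q$. Either $x$ is a guard of $q$, or some guard of $q$ is closer to $x$ than $q$ is. In both cases $x$ is not exposed, and Lemma 1 applies.

*Storage.* Each point has at most $K+\tau$ successors. By Lemmas 2 and 5 and bounded convergence, the expected number of successors of $X_1$ with a different label is at most $(K+\tau)R+o(1)$. Thus $\sigma\le2(K+\tau)R$, and $\tau=O(K)$.

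*Queries with $r(X)=0$.* By Lemma 2, the nearest neighbor of such a query has label $\theta$, except on an event of vanishing probability. Suppose that it does, and that $X$ is exposed with nearest enemy $q$. If $(X,\theta)$ is added to the data, it becomes a guard of $q$ with a label different from that of $q$.

By exchangeability of the $n+1$ points, the probability of this is at most $EN$. Here $N$ counts the guards $y$ of $X_1$, among $n+1$ points, that have $r(y)=0$ and a label other than $\theta_1$. We have $N\le\tau$. Also $N\to0$ in probability, by Lemma 5 together with Lemma 2(a) when $r(X_1)=0$ and Lemma 2(c) when $r(X_1)>0$. So these queries contribute nothing to $\Delta$.

*The remaining queries.* By (3) it suffices to prove $\int_0^\infty\varphi(1,v)\,dv\le\varepsilon$. Put $\rho=F(\varepsilon/4)^{1/d}$ and $\ell=\rho v_0^{1/d}$. Consider two events that depend only on the Poisson points in $B(0,\ell)$:

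- $E_1$: the ball contains more than $K$ Poisson points.
- $E_2$: for some unit vector $u$, no point $y$ in the ball has $y\cdot u>\ell/6$.

By (1), $P(E_1)\le e^{-v_0}$. For $E_2$, take a $1/6$-net of the unit sphere with at most $13^d$ elements. For each element $u'$, the cap $\{|y|<\ell,\ y\cdot u'>\ell/3\}$ contains a cone of volume at least
$$(8/9)^{d/2}\ell^d/(3d)\ge(4/3)^dv_0/(3d)\ge v_0/4.$$
If all these caps are occupied, $E_2$ fails. Hence $P(E_2)\le13^de^{-v_0/4}$.

Let $a(v)=\operatorname{vol}(B_v\cap B(0,\ell))$. Off $E_1$, every point of $B(0,\ell)$ is a successor, so
$$\varphi(1,v)\le e^{-a(v)}-e^{-v}+e^{-v_0}.$$
Lemma 4(b) gives $a(v)\ge(1-\varepsilon/4)v$ for $v\le v_0$. By monotonicity $a(v)\ge v_0/2$ for $v\ge v_0$. With $v_1=(3\ell)^d\le6^dv_0$, we obtain
$$\int_0^{v_1}\varphi(1,v)\,dv\le\varepsilon/3+2\cdot6^dv_0e^{-v_0/2}.\tag{4}$$

Now let $|x|>3\ell$, and suppose that $B(x,|x|)$ contains no successor of the origin. Then $E_1\cup E_2$ occurs, since otherwise some successor $y$ has $2x\cdot y>\ell^2>|y|^2$. Moreover, $x$ would become a guard if it were added to the process. Integrating over $x$ and using Mecke's formula gives
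$$\int_{v_1}^\infty\varphi(1,v)\,dv\le E\left[\mathbf 1_{E_1\cup E_2}\cdot\#\{\text{guards}\}\right]\le3^d\left(e^{-v_0}+13^de^{-v_0/4}\right).\tag{5}$$
For $C_1$ large enough, the right sides of (4) and (5) sum to at most $\varepsilon$. Q.E.D.

## 4. The Limits of Editing

Let $\mathcal N(\eta)$, $0<\eta\le1/2$, be the two-class distribution in which $X$ is uniform on a cube and, independently, $\theta=2$ with probability $\eta$. Here $P_e=\eta$ and $r\equiv R=2\eta(1-\eta)$. Any classifier $\hat g$ has error
$$\eta+(1-2\eta)P(\hat g(X)=2).\tag{6}$$

### 4.1 The Cost of Preserving the Decisions

A classifier *uses $b$ bits per data point* if, for each $n$, the data select it from a fixed family of at most $2^{bn+o(n)}$ functions. Its disagreement $\Delta$ is defined as before. Put $c_1=10^{-4}$.

**Theorem 2:** Consider any distribution with a density and $R>0$. Let $\sqrt2\le\rho<2$ and $D=(1-\rho^2/4)^{-d/2}$. If a classifier uses $b$ bits per data point and has $\Delta\le c_1\psi(\rho)R$, then
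$$b\ge c_1\psi(\rho)\min\left\{DR,\ \frac{R^2}{E\,r(X)^2}\right\}.$$
The same holds for every editing rule, with $b=\sigma\log_2(5/\sigma)$.

**Proof:** We hide random bits in the sample and show that the *NN* decisions reveal them. The device of choosing sample points from pairs is taken from [SZ20].

Let $n=2m$. Draw a pool $Z$ of $3m$ independent labeled points $Q_i,U_i,V_i$, $1\le i\le m$, and independent fair bits $\xi_i$. The sample consists of all the $Q_i$, together with $U_i$ when $\xi_i=1$ and $V_i$ when $\xi_i=0$. It has the correct distribution.

Let $W$ be the index of the selected function or, for an editing rule, the set of pool indices kept. Then $\hat g_n$ is determined by $(W,Z)$, and in nats
$$H(W\mid Z)\le2m(b+o(1)).$$
For an editing rule this follows from subadditivity and concavity of entropy: a random subset of the pool with mean size $k$ has at most $k\log_2(3me/k)$ bits of entropy.

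Call a labeled point $(y,c)$ *ordinary* if $1-p_c(y)\le2r(y)$. For every $y$,
$$\sum_{c\ \text{ordinary}}p_c(1-p_c)\ge r/4.\tag{7}$$
Indeed, if $r\ge1/2$ then all labels are ordinary and the sum equals $r$. Otherwise the largest $p_c$ exceeds $1/2$ and satisfies $r/2\le1-p_c\le r$.

If $U_i$ is not ordinary, let $A_i$ be empty. Otherwise let $A_i$ be the set of $x$ such that:

- the nearest pool point to $x$ is $U_i$;
- the second nearest is some $Q_j$ whose label differs from that of $U_i$;
- $|U_i-Q_j|\ge\rho|x-Q_j|$ and $|x-Q_j|\le(3mf(U_i))^{-1/d}$.

The sets $A_i$ are disjoint and are determined by $Z$. On $A_i$, the rule $g_n$ outputs the label of $U_i$ if and only if $\xi_i=1$.

Fix the pool, and let $I_i$ be the mutual information between $\xi_i$ and $W$. By Pinsker's inequality, any guess of $\xi_i$ from $W$ fails with probability at least $1/2-\sqrt{I_i/2}$. So $\hat g_n$ disagrees with $g_n$ with at least this probability at each point of $A_i$. The bits are independent, so $E\sum_iI_i\le H(W\mid Z)$.

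Put $w_i=\min\{1,3m\mu(A_i)\}$. Summing over $i$ and applying the Cauchy–Schwarz inequality gives
$$3P(\hat g_n(X)\ne g_n(X))\ge\tfrac12Ew_1-\sqrt{(b+o(1))\,Ew_1^2}.\tag{8}$$

To find the two moments, condition on an ordinary $U_1=(y,c)$ and apply Lemma 2 to the pool. In the limiting process, each point is independently a $Q_j$ with label other than $c$ with probability $a=(1-p_c(y))/3$. Thus $w_1$ converges in law to $w=\sum_q\chi_qu_q$, where the $\chi_q$ are independent Bernoulli variables of mean $a$. Here $u_q$ is the volume of the set of $x$ whose first and second nearest points are $0$ and $q$, with $|x-q|\le1$ and $|q|\ge\rho|x-q|$.

These sets are disjoint and lie in the unit ball, so $\sum_qu_q\le1$. Each such $x$ satisfies
$$|x-q/2|^2=\tfrac12\left(|x|^2+|x-q|^2\right)-\tfrac14|q|^2\le1-\rho^2/4,$$
so $u_q\le1/D$.

By Mecke's formula, $\gamma=E\sum_qu_q$ is the probability that the two Poisson points nearest to a fixed location satisfy the two distance conditions. The second point lies within distance 1 with probability $1-2/e$. Given the second point, the first is uniform in the ball it determines. Hence $\gamma=(1-2/e)\psi(\rho)\ge\psi(\rho)/4$.

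It follows that $Ew=a\gamma$ and $Ew^2\le a\gamma(1/D+a)$. Now average over $U_1$, using (7), the bound $a\le r(y)$, and bounded convergence:
$$\lim Ew_1\ge\frac{\gamma R}{12},\qquad \lim Ew_1^2\le\frac\gamma3\left(\frac RD+E\,r(X)^2\right).$$
The hypothesis gives $3\Delta\le\gamma R/48$. So (8) yields
$$b\ge\frac{\gamma R^2}{768\,(R/D+E\,r(X)^2)},$$
which implies the claim. Q.E.D.

For example, take $\rho=\sqrt2$ and put $\varepsilon_0=c_0c_1$. On $\mathcal N(\eta)$, every classifier with $\Delta\le\varepsilon_0R$ needs at least $\varepsilon_0\min\{2^{d/2}R,1\}$ bits per data point.

**Corollary 1:** Uniformly for $d^{-d}\le\varepsilon\le\varepsilon_0$,
$$A(d,\varepsilon)=F(\varepsilon)\exp\left(O(\sqrt{d\ln d})\right).$$

**Proof:** If $\varepsilon\le\varepsilon'\le\min\{1,\lambda\varepsilon\}$, the square roots in $F(\varepsilon)$ and $F(\varepsilon')$ differ by at most $\sqrt{2(\ln\lambda)/d}$. Hence
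$$1\le F(\varepsilon)/F(\varepsilon')\le\exp\sqrt{d(\ln\lambda)/2}.\tag{9}$$
The upper bound now follows from Theorem 1.

For the lower bound put $\varepsilon'=\min\{1,32d^3\varepsilon/c_1\}$ and $\rho=F(\varepsilon')^{1/d}$. Then $1-\rho^2/4\ge h(\rho)^2/4\ge1/(4d^2)$, and Lemma 4(b) gives
$$\psi(\rho)\ge\frac{\varepsilon'}{32d^3},\qquad \psi(\rho)D\ge\frac{\rho^d}{32d^3}.$$
Thus $c_1\psi(\rho)\ge\varepsilon$. When $\varepsilon'=1$, this last inequality comes from Lemma 4(c) instead.

Apply Theorem 2 to $\mathcal N(\eta)$ with $R=1/D\le1/2$. Any rule with $\Delta\le\varepsilon R$ has
$$\sigma\log_2(5/\sigma)\ge c_1\psi(\rho)\ge d^{-d}.$$
This forces $\log_2(5/\sigma)=O(d\ln d)$. Therefore $\sigma/R=\sigma D\ge F(\varepsilon')/O(d^4\ln d)$, and (9) completes the proof. Q.E.D.

### 4.2 The Cost of Preserving the Error Rate

For $1<\rho<\sqrt2$ put
$$s(\rho)=\frac{\rho^2}{2\sqrt{\rho^2-1}}>1.$$

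**Theorem 3:** Fix $1<\rho<\sqrt2$ and $1<s<s(\rho)$. The following holds for all large $d$ and all $\eta\le1/4$. Suppose that on $\mathcal N(\eta)$ an editing rule keeps in expectation at least $\eta n/2-o(n)$ points of class 2, and has $\sigma\le\rho^dR$. Then
$$L\ge\frac R{320}\min\{s^d,\ 1/\sigma\}.$$

**Proof:** Scale the cube to have volume $n$. The condition $s<s(\rho)$ says that $\kappa=s\,h(\rho/s)$ is less than 1. Put $v=\min\{s^d,1/(20\sigma)\}$ and $t=v^{1/d}$. Since $\sigma\ge\eta/2$, we have $\eta v\le1/10$.

Let $\Omega$ be the part of the cube within distance $t$ of a kept point of class 2. By inclusion–exclusion,
$$E\operatorname{vol}\Omega\ge n\left(\eta v/2-(\eta v)^2/2\right)-o(n)\ge\tfrac9{20}n\eta v-o(n).$$
If $x\in\Omega$ is assigned to class 1, there are a class 2 point $q$ and a kept point $y\ne q$ with $|x-y|\le|x-q|<t$. We bound the volume of such $x$ in two cases.

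*Case 1: $|y-q|<\rho$.* The ball $B(x,|x-q|)$ lies in a ball of radius $s$ with $q$ on its boundary. By Lemma 4(a), it meets $B(q,\rho)$ in volume at most $\kappa^d$. The expected volume in this case is therefore at most $n\eta v\kappa^d$, even if all points are kept.

*Case 2: $|y-q|\ge\rho$.* For each data point $y$, let $w_y$ be the sum of $\operatorname{vol}(B(y,t)\cap B(q,t))$ over the class 2 points $q$ with $|y-q|\ge\rho$. The volume in this case is at most $\sum_{y\in S_n}w_y$.

Given $y$, the terms of $w_y$ are independent and have total mean at most $\eta v^2$. Each is at most
$$(t^2-\rho^2/4)_+^{d/2}\le m:=v(\kappa/\rho)^d.$$
Put $k=d\ln(s/\kappa)$ and $T=2\eta v^2+(k+1)m$. If $w_y>T$, then the sum with any one term removed exceeds $T-m$. That sum is independent of the removed term, so (1) gives
$$E\left[w_y\mathbf 1_{\{w_y>T\}}\right]\le\eta v^2e^{-k}\le\eta v\kappa^d.$$
Using $\sigma v\le1/20$ and $\sigma\le2\eta\rho^d$, we get
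$$E\sum_{y\in S_n}w_y\le T\,E|S_n|+n\eta v\kappa^d\le n\eta v\left(\tfrac1{10}+(2k+3)\kappa^d\right)+o(n).$$

For large $d$ we have $(2k+4)\kappa^d\le1/10$. The two cases then leave $P(\hat g_n(X)=2)\ge\eta v/4-o(1)$. By (6), $L\ge\eta v/8\ge Rv/16$. Q.E.D.

A reference-set consistent subset might try to evade Theorem 3 by omitting points of class 2 and covering them with long thin cells. The next lemma shows that this is rarely possible.

**Lemma 6:** On $\mathcal N(\eta)$, every reference-set consistent editing rule omits in expectation at most $C_d\eta^2n+o(n)$ points of class 2, where $C_d$ depends only on $d$.

**Proof:** Scale the cube to have volume $n$. Constants in this proof depend only on $d$. We ignore omitted points within distance 4 of the boundary, whose expected number is $o(n)$.

Let $q$ be an omitted class 2 point, let $q'$ be its nearest kept point, and put $t=|q-q'|$. Then $q'$ has class 2, and $B(q,t)$ contains no kept point. The expected number of class 2 pairs with $t\le2$ is $O(\eta^2n)$. For $t>2$ we derive a necessary condition on the other data points that has probability $O(t^{-d-1/2})$. This function is integrable over $\{t>2\}$ in $\mathbf R^d$, so summing over pairs will prove the lemma.

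Take $q'=0$ and $q=te_1$. The cylinder
$$\Gamma=\{\lambda te_1+w:\ \tfrac14\le\lambda\le\tfrac12,\ w\perp e_1,\ |w|\le1\}$$
lies in the cube and in $B(q,t)$. For $y\notin B(q,t)$, the quantity $J(y)=|y|^2-2ty_1$ is nonnegative. For $z=\lambda te_1+w\in\Gamma$,
$$|z-y|^2-|z|^2=(1-\lambda)|y|^2+\lambda J(y)-2w\cdot y\ \ge\ \tfrac12|y|^2+\tfrac14J(y)-2w\cdot y_\perp.\tag{10}$$
This is positive unless $|y|\le4$ and $J(y)\le8$. In that case $y$ lies in
$$N=\{y\notin B(q,t):\ |y_1|\le8/t,\ |y_\perp|\le4\},$$
a set of volume $O(1/t)$.

Let $y^1,\dots,y^j$ be the data points in $N$ other than $q'$. Define $\Gamma'\subseteq\Gamma$ as follows:

- If $j=0$, let $\Gamma'=\Gamma$.
- If $j=1$, let $\Gamma'$ be the half of $\Gamma$ on which $w\cdot y^1_\perp\le0$.
- If $j\ge2$, let $\Gamma'$ be the part on which $4|w\cdot y^i_\perp|<|y^i_\perp|^2$ for all $i$.

By (10), the nearest kept point to every $z\in\Gamma'$ is $q'$. Consistency therefore requires that $\Gamma'$ contain no data point of class 1. Given the points in $N$, with $j\le d$ and $n$ large, this has probability at most $\exp(-\operatorname{vol}\Gamma'/4)$.

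The case $j\le1$ thus contributes $e^{-ct}$. The case $j>d$ has probability $O(t^{-d-1})$.

Let $2\le j\le d$. Cutting a centrally symmetric convex subset of the unit ball by a central slab of half-width $a\le1$ retains at least a fraction $a$ of its volume. This holds because its parallel sections shrink away from the center, by Brunn's theorem [Ba97]. Applying this to the cross-section of $\Gamma$ gives $\operatorname{vol}\Gamma'\ge ct\prod_i|y^i_\perp|$.

Put $\alpha=d-3/2$. Then $e^{-a}=O(a^{-\alpha})$, and $|y_\perp|^{-\alpha}$ is locally integrable in $\mathbf R^{d-1}$. So this value of $j$ contributes
$$O\left(t^{-\alpha}\left(\int_N|y_\perp|^{-\alpha}\,dy\right)^j\right)=O(t^{-\alpha-j})=O(t^{-d-1/2}).$$
Q.E.D.

**Corollary 2:** Fix $1<\rho<\sqrt2$ and $1<s<s(\rho)$. For every large $d$ there is $\eta_d>0$ such that, on $\mathcal N(\eta)$ with $\eta\le\eta_d$, each of the following has $L\ge s^dR/320$:

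(a) every reference-set consistent editing rule with $\sigma\le\rho^dR$;

(b) editing with any undirected graph that is built without the labels, has no isolated vertices, and has expected mean degree at most $\rho^d$.

**Proof:** In (a), Lemma 6 supplies the hypothesis of Theorem 3 once $\eta\le1/(2C_d)$. In (b), each class 2 point is kept with probability at least $1-\eta$. Each edge joins different labels with probability $R$, so $\sigma\le\rho^dR$. In both cases $1/\sigma\ge s^d$ once $\eta\le(\rho s)^{-d}/2$. Q.E.D.

## 5. Gabriel, Skeleton and RNG Editing

### 5.1 The $\beta$-Skeleton

Let $1\le\beta\le2$, and place a data point at the origin. A point $z$ *hides* $y$ if
$$|z|^2<\beta\,z\cdot y\quad\text{and}\quad|y-z|^2<\beta\,(y-z)\cdot y.\tag{11}$$
These $z$ form the *lune* of $0$ and $y$. The $\beta$-skeleton [KR85] joins $0$ to $y$ when no data point hides $y$. It is the Gabriel graph for $\beta=1$ and the RNG for $\beta=2$, and it shrinks as $\beta$ grows.

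The second inequality in (11) can be written as
$$(2-\beta)|y-z|^2<\beta\left(|y|^2-|z|^2\right).\tag{12}$$
So the lune lies in $B(0,|y|)$. Hence the graph is local and joins each point to its nearest neighbor. Put
$$\rho_\beta=2/\sqrt{2\beta-1},$$
so that $\rho_1=2$, $\rho_{3/2}=\sqrt2$ and $\rho_2=2/\sqrt3$.

**Lemma 7:** The lune has volume $\lambda|y|^d$, where $\rho_\beta^{-d}/(2d)\le\lambda\le\rho_\beta^{-d}$. For every distribution with a density, editing with the $\beta$-skeleton has $\sigma\le2d\rho_\beta^dR$.

**Proof:** Adding the inequalities (11) shows that the lune lies in $B(y/2,|y|/\rho_\beta)$. The lune is convex and contains the equatorial disc of this ball perpendicular to $y$. So it contains the open double cone over that disc with apexes $0$ and $y$. This gives both bounds on $\lambda$.

A neighbor $y$ of the origin with $|y|\ge T$ leaves empty the ball with diameter $[0,Ty/|y|]$, which lies in $B(0,T)$. In the Poisson process the probability that any such ball is empty tends to 0 as $T\to\infty$, because the Voronoi cell of the origin is bounded. By Lemma 2, the probability that $X_1=x$ is kept therefore converges to its Poisson value. That value is at most $r(x)\int e^{-\lambda|y|^d}dy=r(x)/\lambda$. Bounded convergence finishes the proof. Q.E.D.

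### 5.2 The Threshold at $\beta=3/2$

**Theorem 4:** Fix $\beta\in[1,2]$, and edit with the $\beta$-skeleton.

(a) If $\beta<3/2$, there is $\alpha<1$ such that, for all large $d$ and every distribution with a density and $r(X)>0$ almost surely,
$$\Delta\le\alpha^dR+d^{-d/4}.$$

(b) If $\beta>3/2$ and $1<s<s(\rho_\beta)$, then for all large $d$, on $\mathcal N(\eta)$ with $\eta\le1/4$,
$$L\ge\frac R{320}\min\{s^d,\ 1/\sigma\}.$$

For instance, on $\mathcal N(4^{-d})$ every skeleton keeps an exponentially small fraction of the data. The ratio $L/R$ tends to 1 when $\beta<3/2$ and grows exponentially when $\beta>3/2$. For the RNG, $s(\rho_2)=2/\sqrt3$.

**Proof:** For (b), choose $\rho\in(\rho_\beta,\sqrt2)$ with $s<s(\rho)$. Lemma 7 gives $\sigma\le\rho^dR$ for large $d$. Each class 2 point is kept with probability at least $1-\eta$, so Theorem 3 applies.

For (a), choose $\rho\in(\sqrt2,\rho_\beta)$. Then choose $0<\delta<1/2$ with
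$$(1+\delta)^2h(\rho)<1,\qquad(1+\delta)^3\rho/\rho_\beta<1.$$
Put $V=(1+\delta)^d$. We estimate $\varphi(a,v)$, $a\le1$, separately for $v\le V$ and $v>V$.

*Small balls.* The probability $\varphi(a,v)$ is at most the expected number of hidden points in $B_v$. Split $B_v$ at distance $\rho v^{1/d}$ from the origin. Lemmas 4(b) and 7 give
$$\varphi(a,v)\le av\left[h(\rho)^d+((1+\delta)\rho/\rho_\beta)^d\right]\qquad(v\le V).\tag{13}$$

*Large balls.* Let $v>V$ and $a\ge1/2$, and put $t=\min\{v^{1/d},d^{1/4}\}$. We claim that for large $d$,
$$\varphi(a,v)\le2(0.9/t)^d.\tag{14}$$
We look for a neighbor of the origin in the ring
$$\Lambda=\{y:\ 2-1/d<|y|^2<2,\ \ 1/t<y_1<(1+1/d)/t\}\subseteq B_v.$$
Each section $y_1=\text{const}$ is a spherical shell whose squared radii differ by $1/d$. For large $d$ the outer squared radius lies between $1+\delta$ and 2. Hence $\operatorname{vol}\Lambda$ is exponentially large, and in particular $4d^2\le\operatorname{vol}\Lambda\le2^{d/2}$.

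Let $z_0=\beta e_1/(2t)$ and $Z=B(z_0,0.9/t)$. Suppose that $z$ hides some $y\in\Lambda$ with $z_\perp\cdot y_\perp\le|z|/(20t)$. For $d\ge60$, the first inequality of (11) gives
$$|z-z_0|^2-|z_0|^2=|z|^2-\frac{\beta z_1}t<\frac{\beta|z|}t\left(\frac1d+\frac1{20}\right)\le\frac{|z-z_0|+|z_0|}{10t}.$$
Thus $|z-z_0|<|z_0|+0.1/t$, and $z\in Z$.

Consequently a point $z\notin Z$ hides $y\in\Lambda$ only if the angle between $z_\perp$ and $y_\perp$ has cosine at least $1/(30t)$. Let $g(z)$ be the fraction of $\Lambda$ hidden by $z$. The ring is rotationally symmetric about $e_1$, so the standard bound on spherical caps [Ba97] gives, for large $d$,
$$g(z)\le\exp\left(-\frac{d-1}{1800t^2}\right)\le\frac1{4d^2}\qquad(z\notin Z).$$
Also, $\int g$ is the average volume of a lune over $y\in\Lambda$. So $\int g\le(\sqrt2/\rho_\beta)^d\le1/8$.

The origin has a neighbor in $\Lambda$ unless one of four events occurs.

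1. $Z$ contains a point. This has probability at most $(0.9/t)^d$.
2. The sum of $g$ over the points outside $Z\cup\Lambda$ is at least $1/2$. By (1), this has probability at most $e^{-d^2}$.
3. The points outside $\Lambda$ leave at least half of $\Lambda$ unhidden, but that part contains no point. By independence, this has probability at most $e^{-d^2}$.
4. One point of $\Lambda$ hides another. By (12), their squared distance is then less than $3/d$. The expected number of such pairs is at most $(6/d)^{d/2}$.

Since $t\le d^{1/4}$, the first bound exceeds the sum of the others for large $d$. This proves (14).

*Summation.* We split (2) into four parts and write $r=r(x)$.

- For $v\le V$, (13) gives at most $rV^2\left[h(\rho)^d+((1+\delta)\rho/\rho_\beta)^d\right]$.
- For $v>V$ and $p_c<1/2$, the trivial bound $\varphi(p_c,v)\le p_cv$ gives at most $r\int_V^\infty ve^{-v/2}dv$.
- For $V<v\le d^{d/4}$ and $p_c\ge1/2$, (14) and $1-p_c\le2p_c(1-p_c)$ give at most $r\,(0.9)^d\,d\ln d$.
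- For $v>d^{d/4}$ and $p_c\ge1/2$, there are at most two classes, and (14) gives at most $4(0.9)^dd^{-d/4}$.

The first three parts are $r$ times exponentially small factors. Hence $\pi(x)\le\alpha^dr(x)+d^{-d/4}$ for large $d$, and Lemmas 1 and 3 give (a). Q.E.D.

### 5.3 A Drawback of Gabriel Editing

Some additive term in Theorem 4(a) is necessary. All the Gabriel neighbors of a stray point may lie on one side of it, and after editing that point captures a very large region.

**Theorem 5:** For every $d\ge2$ there is $c_d>0$ with the following property. For all $\beta\in[1,2]$ and all sufficiently small $\eta>0$, editing with the $\beta$-skeleton has $L\ge c_d$ on $\mathcal N(\eta)$.

**Proof:** Put $\delta=1/(2\sqrt d)$. Consider the points $\pm e_i-\delta e_1$, $2\le i\le d$, together with $z^*=4(e_1+e_2)$.

Every unit vector $u$ with $u_1\ge0$ has positive inner product with one of these points. If $|u_i|>\delta$ for some $i\ge2$, take one of $\pm e_i-\delta e_1$. Otherwise $u_1\ge\sqrt3/2>|u_2|$, and $z^*$ serves. Moreover, $e_2-\delta e_1$ hides $z^*$ already for $\beta=1$, since $4(1-\delta)>1+\delta^2$.

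By compactness there are a radius $T$ and small disjoint balls around these points, all inside $B(0,T)$, such that for any choice of one point in each ball:

- the point near $z^*$ is hidden;
- the other chosen points have negative first coordinate;
- every $y$ with $y_1\ge0$ and $|y|\ge T$ is hidden.

A query is assigned to class 2 if its nearest class 2 point is kept and no closer point is kept. As in Lemma 7, the probability of this converges to its Poisson value, which is
$$\int_0^\infty\eta e^{-\eta v}\,P_v(\text{the origin is kept and no point of }B_v\text{ is kept})\,dv.\tag{15}$$
Under $P_v$ the origin has class 2. Class 1 has intensity $1-\eta$ everywhere, and class 2 has intensity $\eta$ outside $B_v$ and 0 inside.

Let $E_0$ be the event that each small ball contains exactly one point, of class 1, and that $B(0,T)$ contains no further Poisson point. Then $P_v(E_0)\ge p_0>0$, uniformly in $v$ and $\eta\le1/4$. On $E_0$ the origin is kept, because its nearest neighbor has class 1. It has no neighbor in $B_v\subseteq\{y_1>0\}$.

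A point of $B_v$ can then be kept only through a Gabriel edge to another class 2 point. Given $E_0$, the expected number of such edges is at most
$$(v+1)\,\eta\int\exp\left(-\tfrac12\left((|z|/2)^d-T^d\right)\right)dz\le C(v+1)\eta,\qquad C=2^{d+1}e^{T^d}.$$
This is at most $1/2$ when $\eta\le1/(4C)$ and $v\le1/(4C\eta)$. So (15) is at least $\frac12p_0(1-e^{-1/(4C)})$, which does not depend on $\eta$. Formula (6) finishes the proof. Q.E.D.

## 6. Concluding Remarks

For large samples from a density, the question raised in [BPT] has an affirmative answer. Graphs exponentially sparser than the Gabriel graph preserve the performance of the *NN*-rule. Degree $2^{d/2+o(d)}$ suffices, and no reference-set consistent method, whether or not it uses a graph, achieves a smaller storage exponent for all densities.

The Gabriel graph and the RNG lie on opposite sides of this threshold, which agrees qualitatively with the experiments in [BPT]. Theorem 4 requires large $d$, however, and does not itself cover those four-dimensional experiments. Theorems 1, 2 and 5 hold for every $d\ge2$. No effort was made to optimize the constants.

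Two questions remain open. One is the behavior of the skeleton at $\beta=3/2$ exactly. The other is whether the exponent $d/2$ survives for distributions without a density, or for bounds uniform in $n$, where the Poisson limit is unavailable.
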